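**A SHORT PROOF OF THE SCHUSTER–YAKOWITZ BOUND FOR KERNEL REGRESSION, WITH APPLICATION TO SYSTEM IDENTIFICATION**

Claude

*Autonomous unpublished manuscript*

A regression function and its derivatives can be estimated from independent observations by the Nadaraya–Watson estimator and its derivatives. For responses of finite variance, under smoothness conditions, Schuster and Yakowitz (1979) bounded the probability that the $N$th derivative is in error by more than $\varepsilon$ somewhere on a compact interval where the design density is positive. Their bound, for bandwidths $a_n\to0$ and large $n$, is $C/(na_n^{2N+2}\varepsilon^2)$.

We give a short proof, from a subset of their hypotheses, that this probability is $o(1/(na_n^{2N+2}))$ for each fixed $\varepsilon>0$. The one stochastic lemma follows from Jensen's inequality and the continuity of Brownian paths. No Fourier inversion, exponential inequality, truncation or quantitative estimate for a quotient is used. We close with a consequence for a first-order linear system observed at random times.

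*AMS subject classification.* 62G05.
*Key words and phrases.* Kernel regression, derivative estimation, uniform consistency, Gaussian symmetrization.

**1. Introduction.** Suppose that $(X_1,Y_1),(X_2,Y_2),\dots$ are independent copies of a pair $(X,Y)$ of real random variables, and that $X$ has density $g$. Write $m(x)=E[Y\mid X=x]$ and $w=mg$. Given a probability density $k$ and positive numbers $a_n\to0$, the estimator of Nadaraya (1964) and Watson (1964) is $m_n=w_n/g_n$, where

$$w_n(x)=\frac1{na_n}\sum_{i=1}^nY_i\,k\Big(\frac{x-X_i}{a_n}\Big),\qquad g_n(x)=\frac1{na_n}\sum_{i=1}^nk\Big(\frac{x-X_i}{a_n}\Big).$$

Fix an integer $N\ge0$ and a compact interval $[a,b]$. Our assumptions are these.

(i) $E[Y^2]<\infty$.

(ii) For $0\le j\le N$, $k^{(j)}$ is continuous and of bounded variation on the real line.

(iii) For $0\le j\le N$, $g^{(j)}$ and $w^{(j)}$ are continuous and bounded on the real line.

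(iv) $g>0$ on $[a,b]$.

Theorem 1 of Schuster and Yakowitz (1979), their main result, provides a constant $C$ such that, for each $\varepsilon>0$ and all sufficiently large $n$,

$$P\Big[\sup_{[a,b]}|m_n^{(N)}-m^{(N)}|>\varepsilon\Big]\le \frac{C}{na_n^{2N+2}\varepsilon^2}.\tag{1}$$

Their hypotheses imply (i)–(iv). They further require a joint density for $(X,Y)$, one more derivative of $k$, $g$ and $w$, bounded variation of the $w^{(j)}$, tail conditions on $k$, and integrability of $u^N\psi(u)$, where $\psi$ is the characteristic function of $k$.

In Section 2 we show from (i)–(iv) alone that the left side of (1) is $o(1/(na_n^{2N+2}))$. Thus (1) holds with $C=1$. Uniform consistency on $[a,b]$, in probability, then follows whenever $na_n^{2N+2}$ stays away from zero, whereas (1) gives it only when $na_n^{2N+2}\to\infty$.

The original proof treats $w_n$ by Fourier inversion and $g_n$ by an exponential bound of Schuster (1969), which rests on the Dvoretzky–Kiefer–Wolfowitz inequality. It joins the two by a Leibniz expansion and Lipschitz estimates for the derivatives of $1/g_n$. The simplest other approach known to us applies the Fourier argument, which goes back to Parzen (1962), to both $w_n$ and $g_n$; see Bierens (1983) and, for derivatives, Andrews (1995). Sharper rates are available from strong approximations or exponential inequalities when $Y$ has more than two moments (Mack and Silverman (1982), Einmahl and Mason (2005), Hansen (2008)).

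The Fourier estimate is itself brief, but it gives $O$ where we obtain $o$. The dependence on $\varepsilon$ must therefore be carried through the quotient by Lipschitz estimates. These hold only while $g_n$ is close to $g$, so they yield (1) with $\min(\varepsilon,\varepsilon_0)$ in place of $\varepsilon$ on the right, for some $\varepsilon_0>0$. Larger $\varepsilon$ call for a further argument. Proving the stronger statement removes both steps: no constants have to be followed, and all we need to know about division is that it is continuous.

The ingredients are borrowed. Integration by parts against a kernel of bounded variation is the device of Nadaraya (1965) and Schuster (1969). Gaussian symmetrization is standard; see Ledoux and Talagrand (1991). Closest in spirit are Silverman (1978) and Mack and Silverman (1982), who control kernel estimates through the continuity of Gaussian processes reached by strong approximation, and Stute (1982), who uses the oscillations of the empirical process. Time-changed Brownian motion is familiar as a limit of cumulative sums of residuals (Stute (1997)), and Lemma 1 is a mean-square relative of the tightness in that limit theorem. Our contribution is the combination, in which an exact conditional identity in law takes the place of any approximation theorem.

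**2. The convergence bound for the estimator and its derivatives.** For a random continuous function $Z$ on the real line, put

$$\|Z\|=\big(E\sup_x|Z(x)|^2\big)^{1/2}.$$

Sums run over $1\le i\le n$. We let $B$ be a standard Brownian motion on $[0,1]$, independent of the data, and set $M=\max|B|$. Besides its independent normal increments, we use only that $B$ has continuous paths and that $E[M^2]<\infty$. The remark ending this section recalls the proof of both facts.

**LEMMA 1.** *Assume* (i). *Let $q$ be a continuous function of bounded variation that tends to zero at $\pm\infty$, and put $\xi_i(x)=Y_i\,q((x-X_i)/a_n)$. Then*

$$\Big\|\sum(\xi_i-E\xi_i)\Big\|^2=o(n).$$

PROOF. We may suppose $E[Y^2]>0$. Form $\xi_i'$ from an independent copy of the sample, let the $\gamma_i$ be independent standard normal variables, independent of both samples, and put $c=E|\gamma_1|$. Then

$$c\Big\|\sum(\xi_i-E\xi_i)\Big\|\le\Big\|\sum|\gamma_i|(\xi_i-\xi_i')\Big\|=\Big\|\sum\gamma_i(\xi_i-\xi_i')\Big\|\le2\Big\|\sum\gamma_i\xi_i\Big\|.\tag{2}$$

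The first step is Jensen's inequality, averaging over the $\gamma_i$ and $\xi_i'$. The second holds because the $\xi_i-\xi_i'$ are independent and symmetric.

Since $q(v)=\int1\{u\le v\}\,dq(u)$, we have

$$\sum\gamma_i\xi_i(x)=\int S_n(x-a_nu)\,dq(u),\qquad\text{where } S_n(t)=\sum\gamma_iY_i1\{X_i\le t\}.$$

Put $T_n=\sum Y_i^2$ and $H_n(t)=T_n^{-1}\sum Y_i^21\{X_i\le t\}$, with $H_n=0$ if $T_n=0$. Given the data, $S_n$ has the same law as $T_n^{1/2}B(H_n(\cdot))$: each is a right-continuous step function that starts at zero and has independent $N(0,Y_i^2)$ jumps at the points $X_i$. Hence

$$\Big\|\sum\gamma_i\xi_i\Big\|^2=E[T_nR_n^2]=nE[Y_1^2R_n^2],\qquad R_n=\sup_x\Big|\int B(H_n(x-a_nu))\,dq(u)\Big|,\tag{3}$$

the second equality holding because $R_n$ is symmetric in the $n$ observations.

By the strong law of large numbers, almost surely

$$H_n(t)\to H(t)=E[Y^21\{X\le t\}]/E[Y^2]$$

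at every rational $t$. The $H_n$ are nondecreasing with values in $[0,1]$, and $H$ is a continuous distribution function, so the convergence is uniform on the line. Since $\int dq=0$,

$$R_n\le\int\sup_x\big|B(H_n(x-a_nu))-B(H(x))\big|\;|dq|(u).$$

The integrand is at most $2M$. It tends to zero for every $u$, because $H$ and $B$ are uniformly continuous. Thus $R_n\to0$ almost surely, and $R_n\le2M\int|dq|$. As $E[Y_1^2M^2]=E[Y^2]E[M^2]<\infty$, dominated convergence gives $E[Y_1^2R_n^2]\to0$. With (2) and (3), this proves the lemma. ∎

**LEMMA 2.** *Assume* (i)–(iii). *For every $\delta>0$ and $0\le j\le N$,*

$$na_n^{2j+2}\,P\Big[\sup_{[a,b]}|w_n^{(j)}-w^{(j)}|>\delta\Big]\to0,$$

*and the same holds with $g_n,g$ in place of $w_n,w$.*

PROOF. We have $Ew_n(x)=\int k(u)w(x-a_nu)\,du$. The derivatives of $k$ and $w$ up to order $N$ are bounded, so we may differentiate $j$ times under the expectation and the integral. By (iii) and dominated convergence,

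$$\sup_{[a,b]}|Ew_n^{(j)}-w^{(j)}|\le\int k(u)\sup_{x\in[a,b]}|w^{(j)}(x-a_nu)-w^{(j)}(x)|\,du\to0.\tag{4}$$

The function $q=k^{(j)}$ is integrable: it is a density if $j=0$, and otherwise $\int|q|$ is the total variation of $k^{(j-1)}$. Its limits at $\pm\infty$, which exist by (ii), are therefore zero. Lemma 1 gives

$$\|w_n^{(j)}-Ew_n^{(j)}\|^2=(na_n^{j+1})^{-2}\,o(n)=o\big(1/(na_n^{2j+2})\big).$$

Once the left side of (4) is below $\delta/2$, Chebyshev's inequality at level $\delta/2$ gives the assertion for $w_n$. The assertion for $g_n$ is the case $Y\equiv1$. ∎

In the theorem we count the error as infinite if $g_n$ vanishes anywhere on $[a,b]$. This can only enlarge the probability to be bounded.

**THEOREM 1.** *Assume* (i)–(iv), *and let $a_n$ be any positive sequence tending to zero. Then for every $\varepsilon>0$,*

$$na_n^{2N+2}\,P\Big[\sup_{[a,b]}|m_n^{(N)}-m^{(N)}|>\varepsilon\Big]\to0.\tag{5}$$

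*In particular,* (1) *holds with $C=1$ for every $\varepsilon>0$ and all sufficiently large $n$.*

PROOF. By the quotient rule, $m^{(N)}=\Phi(J)$, where

$$J=(g,g',\dots,g^{(N)},w,w',\dots,w^{(N)})$$

and $\Phi$ is a fixed rational function, continuous on the open half-space where the first coordinate is positive. Likewise $m_n^{(N)}=\Phi(J_n)$ wherever $g_n>0$, with $J_n$ formed from $g_n$ and $w_n$.

The set $J([a,b])$ is a compact subset of that half-space. So there is a $\delta>0$, independent of $n$, with the following property: if each coordinate of $J_n-J$ is at most $\delta$ in absolute value throughout $[a,b]$, then $g_n>0$ and $|\Phi(J_n)-\Phi(J)|\le\varepsilon$ there.

The probability in (5) is thus at most the sum of the $2N+2$ probabilities in Lemma 2. Since $a_n^{2N+2}\le a_n^{2j+2}$ for $j\le N$ and large $n$, (5) follows. Its left side is eventually below $\varepsilon^{-2}$, which is (1) with $C=1$. ∎

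REMARK. The two facts about $B$ follow in a few lines from the classical Lévy–Ciesielski construction (Ciesielski (1961)). Define $B(t)=\sum_h\gamma_h\int_0^th$, where $h$ runs through the Haar basis of $L^2[0,1]$ and the $\gamma_h$ are independent standard normal variables. The $2^l$ Haar functions of level $l$ integrate to nonoverlapping tents of height at most $2^{-l/2}$. Since $E\gamma_h^4=3$, the maximum absolute value of their joint contribution has $L^4$ norm at most $2^{-l/2}(3\cdot2^l)^{1/4}$, which is summable in $l$. So the series converges uniformly almost surely, and $E[M^4]<\infty$. By Parseval's identity the covariance of this Gaussian process is $\min(s,t)$.

**3. An identification application.** Schuster and Yakowitz were motivated by the problem of recovering $\theta$ in the equation $m'=\theta m$ from noisy observations of a solution. They used nonrandom observation times, a case we do not treat. For random times $X_i$, the estimator $\theta_n=m_n'/m_n$ is covered by the argument just given. We again count the error as infinite where the estimator is undefined.

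**COROLLARY 1.** *Assume* (i)–(iv) *with $N=1$, and suppose that $m'=\theta m$ and $m\ne0$ throughout $[a,b]$. Then for every $\varepsilon>0$,*

$$na_n^4\,P\Big[\sup_{[a,b]}|\theta_n-\theta|>\varepsilon\Big]\to0.$$

PROOF. Repeat the proof of Theorem 1 with $\Phi(g,g',w,w')=w'/w-g'/g$, which is continuous on the open set where $g>0$ and $w\neq0$. ∎

**REFERENCES**

ANDREWS, D. W. K. (1995). Nonparametric kernel estimation for semiparametric models. *Econometric Theory* **11** 560–596.

BIERENS, H. J. (1983). Uniform consistency of kernel estimators of a regression function under generalized conditions. *J. Amer. Statist. Assoc.* **78** 699–707.

CIESIELSKI, Z. (1961). Hölder conditions for realizations of Gaussian processes. *Trans. Amer. Math. Soc.* **99** 403–413.

EINMAHL, U. and MASON, D. M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. *Ann. Statist.* **33** 1380–1403.

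HANSEN, B. E. (2008). Uniform convergence rates for kernel estimation with dependent data. *Econometric Theory* **24** 726–748.

LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

MACK, Y. P. and SILVERMAN, B. W. (1982). Weak and strong uniform consistency of kernel regression estimates. *Z. Wahrsch. Verw. Gebiete* **61** 405–415.

NADARAYA, E. A. (1964). On estimating regression. *Theor. Probability Appl.* **9** 141–142.

NADARAYA, E. A. (1965). On non-parametric estimates of density functions and regression curves. *Theor. Probability Appl.* **10** 186–190.

PARZEN, E. (1962). On estimation of a probability density function and mode. *Ann. Math. Statist.* **33** 1065–1076.

SCHUSTER, E. F. (1969). Estimation of a probability density function and its derivatives. *Ann. Math. Statist.* **40** 1187–1195.

SCHUSTER, E. and YAKOWITZ, S. (1979). Contributions to the theory of nonparametric regression, with application to system identification. *Ann. Statist.* **7** 139–149.

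SILVERMAN, B. W. (1978). Weak and strong uniform consistency of the kernel estimate of a density and its derivatives. *Ann. Statist.* **6** 177–184.

STUTE, W. (1982). The oscillation behavior of empirical processes. *Ann. Probability* **10** 86–107.

STUTE, W. (1997). Nonparametric model checks for regression. *Ann. Statist.* **25** 613–641.

WATSON, G. S. (1964). Smooth regression analysis. *Sankhyā Ser. A* **26** 359–372.
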